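\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\AF}{\mathcal{A}_{\mathrm{full}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\regret}{Regret}

\begin{document}

\title{Representative Action Selection:\\ A Short Proof and a Correction of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the algorithm of Zhou, Kozdoba and Mannor that compresses a large action space by keeping the optimal actions of $K$ random bandit instances. Their main theorem bounds the expected loss for Gaussian rewards, and its proof rests on the Borell--TIS inequality.

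A two-action example shows that the theorem is false as printed. We prove that one extra sample repairs it: the same right-hand side is valid after $K+1$ samples. It is also valid after $K$ samples if its last term is doubled. The proof is self-contained, takes about a page, and uses no concentration inequality. It gives an explicit constant and sharpens the other two terms of the bound.
\end{abstract}

\section{Introduction}

When many decision problems share one large pool of options, a cheap way to shrink the pool is to solve a few of the problems and keep the winners. Zhou, Kozdoba and Mannor \citep{ZKM} proposed this procedure for families of bandits and bounded what it loses. The procedure takes one line to describe. Can its guarantee be proved by equally elementary means?

\subsection{The Subset Selection Problem}

Actions are the points of a set $\AF\subset\RR^n$. A bandit instance is a vector $\theta\sim\mathcal N(0,I)$, under which action $a$ has mean reward $\mu_a=\ip{a}{\theta}$. A decision-maker who may use only the actions in a set $\A$ loses
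\[
\regret(\A):=\max_{a\in\AF}\mu_a-\max_{a\in\A}\mu_a .
\]
The aim is to make this small on average with a small set $\A$.

\subsection{The Algorithm and Its Regret Bound}

Write $a^*(\theta)$ for the best action of instance $\theta$. The Epsilon Net Algorithm of \citep{ZKM} draws independent instances $\theta_1,\theta_2,\dots$, and after $K$ iterations it holds
\[
\A_K:=\{b_1,\dots,b_K\},\qquad b_i:=a^*(\theta_i).
\]
Regret is measured on a fresh instance $\theta$, and $\E$ averages over both $\theta$ and the samples.

Let $q$ be the law of $a^*(\theta)$. Partition $\AF$ into clusters $r_1,\dots,r_m$, pick $a_\ell\in r_\ell$, and put $\epsilon:=\max_\ell\diam(r_\ell)$. With the notation $\E_q[f(r)]:=\sum_\ell q(r_\ell)f(r_\ell)$, the \emph{sampling term} is
\[
S_K:=\Big(\E_q\big[(1-q(r))^{2K}\big]\cdot\E\Big[\max_{a\in\AF}\mu_a^2\Big]\Big)^{1/2}.
\]
The main result of \citep{ZKM}, Theorem~5 there, asserts that for an absolute constant $C$,
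\begin{equation}\label{eq:printed}
\E\regret(\A_K)\le
\max_{\ell\le m}\E\Big[\max_{a\in r_\ell}(\mu_a-\mu_{a_\ell})\Big]
+C\epsilon\sqrt{\log m}+S_K .
\end{equation}

\subsection{Motivations}

There are two reasons to return to \eqref{eq:printed}. The first is the weight of its proof. That proof applies the Borell--TIS inequality to each cluster, takes a union bound, and integrates the tail to obtain a theorem about reference sets. It then passes to the algorithm through a translation lemma and a decomposition into $2m$ conditional expectations.

The second reason is that \eqref{eq:printed} needs a correction.

\begin{example}[The printed inequality fails]\label{ex:counter}
Let $\AF=\{-1,1\}\subset\RR$, with singleton clusters. The first two terms of \eqref{eq:printed} vanish. Since $q$ is uniform and $\max_a\mu_a^2=\theta^2$, we have $S_K=2^{-K}$. Given $\theta\ne0$, all $K$ samples equal $-\operatorname{sign}\theta$ with probability $2^{-K}$. The regret is $2|\theta|$ in that case and $0$ otherwise. So for every $K\ge1$,
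\[
\E\regret(\A_K)=2^{-K}\cdot 2\,\E|\theta|=\sqrt{8/\pi}\;S_K>1.59\,S_K .
\]
Requiring $\epsilon>0$ does not help. Adding the action $1-\epsilon$ to the cluster of $1$ changes neither the expected regret nor $S_K$, and the first two terms tend to $0$ with $\epsilon$.
\end{example}

The gap is in Appendix~D of \citep{ZKM}, where the selected set is translated so that it contains $0$. The translation depends on the samples. It preserves the regret, but not the quantity $\E\max_a\mu_a^2$ in the bound.

\subsection{Contributions}

\begin{itemize}
\item \textbf{The Corrected Theorem.}
By Example~\ref{ex:counter}, the literal statement \eqref{eq:printed} cannot be proved. Theorem~\ref{thm:main} proves it for $\A_{K+1}$, with the right-hand side unchanged and no added hypothesis. It also proves it for $\A_K$ with $2S_K$ in place of $S_K$, and exactly as printed when the action $0$ is available, which is the case the original argument treats.

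\item \textbf{An Elementary Proof.}
One pointwise inequality splits the regret in two. The first part is bounded by rotating $\theta$ into an independent copy, and the second by Cauchy--Schwarz. No tail estimate and no lemma of \citep{ZKM} is used.

\item \textbf{Sharper Terms.}
The same lines give $C=\pi/\sqrt2$, replace the maximum over clusters by an average under $q$, and replace $\log m$ by the entropy of the cluster weights.
\end{itemize}

\section{Related Work}

\noindent\textbf{Representative Action Selection.}
The problem, the algorithm and the form of the bound are due to \citep{ZKM}. We keep their distinction between hit and missed clusters, their choice of representatives, and their use of Cauchy--Schwarz. In their sub-Gaussian extension a missed cluster is charged the whole range of the rewards, and our bound with $2S_K$ does the same. Zhou and Mannor \citep{ZM} carry the framework over to Markov decision processes. Their analysis also uses Gaussian concentration, and includes a second-moment bound for this range.

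\medskip\noindent\textbf{Width of a Union.}
It is well known that a union of $m$ subsets of a ball of radius $\epsilon$ has Gaussian width at most the largest individual width plus $O(\epsilon\sqrt{\log m})$. The usual proof is by concentration and a union bound; see, for instance, \citep{MPR,GB}. Lemma~\ref{lem:rotation} is an estimate of this kind, and its ingredients are not new. The rotation is that of Maurey and Pisier \citep[Theorem~2.2]{Pisier}, and the entropy step is a special case of the selection-bias bound of Russo and Zou \citep{RZ}. We apply that step after rotating, where it concerns only scalar normal variables, and we prove both steps in full.

\medskip\noindent\textbf{The Steiner Point.}
The mean of $a^*(\theta)$ is the Steiner point of the closed convex hull of $\AF$. It is classical that this point gives the linear part of the support function \citep{Schneider}. We use this fact to show that one extra sample restores the coefficient $1$ in front of $S_K$. To our knowledge, this repair and Example~\ref{ex:counter} are new.

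\section{Problem Setup}\label{sec:setup}

Throughout, $\AF$ is bounded and $a^*(\theta)$ is a measurable maximizer defined for almost every $\theta$. Such a maximizer exists whenever $\AF$ is compact. Clusters are nonempty and measurable, and a maximum that is not attained is read as a supremum. Put
\[
q_\ell:=q(r_\ell),\qquad H:=\sum_{\ell\le m} q_\ell\log(1/q_\ell)\le\log m,
\]
where terms with $q_\ell=0$ are omitted. The support function and the Gaussian width of a bounded set $T\subset\RR^n$ are
\[
h_T(x):=\sup_{t\in T}\ip{t}{x},\qquad w(T):=\E\, h_T(\theta).
\]
Since $\E\theta=0$, we have $w(T-c)=w(T)$ for every fixed $c\in\RR^n$. In particular, the first term of \eqref{eq:printed} equals $\max_\ell w(r_\ell)$.

We need three facts about the Gaussian distribution.
\begin{itemize}
\item[(G1)] The standard Gaussian law is invariant under orthogonal maps.
\item[(G2)] If $Z\sim\mathcal N(0,\sigma^2)$, then $\E e^{\lambda Z}=e^{\lambda^2\sigma^2/2}$.
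\item[(G3)] If $f:\RR^n\to\RR$ is Lipschitz, then $\E[f(\theta)\,\theta]=\E\nabla f(\theta)$. This is integration by parts in each coordinate.
\end{itemize}

\section{Regret Analysis}

We first treat fixed representatives and then the sampled ones. Complete proofs are in Appendices~\ref{app:lemma} and~\ref{app:main}.

\subsection{A Bound for Fixed Representatives}

Suppose the best action lies in cluster $r_L$, and this cluster has a representative $c_L$. The regret is then at most $h_{r_L-c_L}(\theta)$. If $L$ were independent of $\theta$, the mean of this quantity would be the average cluster width. The following lemma bounds the cost of the dependence.

\begin{lemma}\label{lem:rotation}
Let $T_1,\dots,T_m$ be nonempty subsets of $\{t\in\RR^n:\|t\|_2\le\epsilon\}$. Let $L=L(\theta)$ be an index with $\Pr[L=\ell]=q_\ell$. Then
\[
\E\,h_{T_L}(\theta)\le\sum_{\ell\le m}q_\ell\,w(T_\ell)+\frac{\pi}{\sqrt2}\,\epsilon\sqrt H .
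\]
\end{lemma}

\noindent\textit{Proof sketch.}
Keep $L$ fixed and move along a quarter circle from an independent copy of $\theta$ to $\theta$. At each angle the velocity is independent of the position. So, given the position, the derivative of each $h_{T_\ell}$ is a centered normal variable of variance at most $\epsilon^2$. The derivative selected by $L$ has mean at most $\epsilon\sqrt{2H}$ by Jensen's inequality.\hfill$\square$

\subsection{Regret Bounds for the Algorithm}

\begin{theorem}\label{thm:main}
Let $r_1,\dots,r_m$ be a partition of $\AF$ with $\epsilon=\max_\ell\diam(r_\ell)$, and set
\[
W:=\E_q[w(r)]+\frac{\pi}{\sqrt2}\,\epsilon\sqrt H
\;\le\;
\max_{\ell\le m}\E\Big[\max_{a\in r_\ell}(\mu_a-\mu_{a_\ell})\Big]+\frac{\pi}{\sqrt2}\,\epsilon\sqrt{\log m}.
\]
Then for every $K\ge1$:
\begin{itemize}
\item[\textup{(a)}] $\E\regret(\A_{K+1})\le W+S_K$;
\item[\textup{(b)}] $\E\regret(\A_K)\le W+2S_K$;
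\item[\textup{(c)}] $\E\regret(\A_K\cup\{0\})\le W+S_K$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof sketch.}
If $\A_K$ meets the optimal cluster, play a sample from that cluster. By Lemma~\ref{lem:rotation} this costs at most $W$ on average. Otherwise play a fallback action, which is $b_{K+1}$, $b_1$ or $0$ in the three cases, and apply Cauchy--Schwarz. In case (a) the fallback is independent of the miss, so it can be replaced by its mean $s$. The reward $\ip{s}{\theta}$ is the orthogonal projection of the optimal reward onto the linear functions of $\theta$, so subtracting it cannot increase the $L_2$ norm.\hfill$\square$

\begin{remark}[The Sampling Term]
The coefficient of $S_K$ in (a) is optimal for every $K$. Take the standard basis of $\RR^n$ with singleton clusters, so that $W=0$. As $n\to\infty$, both $\E\max_{a\in\AF}\mu_a$ and $S_K$ are asymptotic to $\sqrt{2\log n}$, while $\E\max_{a\in\A_{K+1}}\mu_a\le K+1$. Hence $\E\regret(\A_{K+1})/S_K\to1$. In (b), Example~\ref{ex:counter} shows that the coefficient cannot go below $\sqrt{8/\pi}$.
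\end{remark}

The covering-number bound that \citep[Theorem~10]{ZKM} derives from \eqref{eq:printed} survives the correction.

\begin{corollary}
Suppose $\AF$ is covered by $N$ balls of radius $\delta>0$ centered at distinct points of $\AF$. Put $D:=\diam(\AF)$ and $\kappa^2:=\min\{n,\log|\AF|\}$. If $K\ge\max\{1,(D/\delta)^2N\}$, then
\[
\E\regret(\A_K)\le5\delta\big(\kappa+\sqrt{\log N}\big).
\]
\end{corollary}

\begin{proof}
We may assume $|\AF|\ge2$. Translating $\AF$ by a fixed vector changes neither side of the claim, so assume also $0\in\AF$. Any set $T$ of at most $|\AF|$ vectors of norm at most $\rho$ satisfies $\E\sup_{t\in T}\ip{t}{\theta}^2\le6\rho^2\kappa^2$. Indeed, Cauchy--Schwarz gives the bound $\rho^2n$, and Jensen's inequality with $\E e^{\ip{t}{\theta}^2/(4\rho^2)}\le\sqrt2$ gives the bound $4\rho^2\log(\sqrt2\,|\AF|)$.

Assign each action to its nearest center, breaking ties by index. This partition has $m=N$, $\epsilon\le2\delta$ and $w(r_\ell)\le\sqrt6\,\delta\kappa$. Since $x(1-x)^{2K}\le1/(2eK)$ on $[0,1]$,
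\[
S_K^2\le\frac{N}{2eK}\cdot6D^2\kappa^2\le\frac3e\,\delta^2\kappa^2 .
\]
Now apply Theorem~\ref{thm:main}(b), and note that $\sqrt6+2\sqrt{3/e}<5$ and $\sqrt2\,\pi<5$.
\end{proof}

\section{Conclusions and Future Work}

The regret bound of \citep{ZKM} holds once the algorithm is given one more sample, and it follows from a rotation, Jensen's inequality, Cauchy--Schwarz and one integration by parts. Without the extra sample, the best coefficient of $S_K$ lies between $\sqrt{8/\pi}$ and $2$. We have not determined it.

\appendix

\bigskip
\noindent\textbf{Summary of the appendix:} Appendix~\ref{app:lemma} proves Lemma~\ref{lem:rotation} from (G1) and (G2). Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, using (G3) for part (a) only.

\section{Proof of Lemma~\ref{lem:rotation}}\label{app:lemma}

\begin{proof}
\textbf{Step 1: Rotation.}
Passing to closures, assume each $T_\ell$ is compact. Let $t_\ell(x)$ be the lexicographically first maximizer of $\ip{\cdot}{x}$ on $T_\ell$. Take an independent copy $\theta'$ of $\theta$, and for $0\le u\le\pi/2$ set
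\[
X_u:=\theta\sin u+\theta'\cos u,\qquad
V_u:=\frac{dX_u}{du}=\theta\cos u-\theta'\sin u,\qquad
Z_\ell(u):=\ip{t_\ell(X_u)}{V_u}.
\]
The Lipschitz function $v\mapsto h_{T_\ell}(X_v)$ lies above $v\mapsto\ip{t_\ell(X_u)}{X_v}$ and touches it at $v=u$. Its derivative at $u$ therefore equals $Z_\ell(u)$ for almost every $u$, and
\begin{equation}\label{eq:ftc}
h_{T_L}(\theta)=h_{T_L}(\theta')+\int_0^{\pi/2}Z_L(u)\,du .
\end{equation}
Since $L$ is independent of $\theta'$, we have $\E\,h_{T_L}(\theta')=\sum_\ell q_\ell\,w(T_\ell)$.

\medskip\noindent\textbf{Step 2: One angle.}
Fix $u$. By (G1), $X_u$ and $V_u$ are independent standard Gaussian vectors. So for each fixed $\ell$, conditionally on $X_u$, the variable $Z_\ell=Z_\ell(u)$ is centered normal with variance at most $\epsilon^2$. For $\lambda>0$,
\[
\lambda\,\E Z_L-H
=\E\log\big(q_Le^{\lambda Z_L}\big)
\le\log\sum_{\ell\le m}q_\ell\,\E e^{\lambda Z_\ell}
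\le\frac{\lambda^2\epsilon^2}{2},
\]
where the first inequality bounds the $L$-th term by the whole sum and applies Jensen's inequality, and the second is (G2). Optimizing over $\lambda$ gives $\E Z_L(u)\le\epsilon\sqrt{2H}$. Taking expectations in \eqref{eq:ftc} proves the lemma; Fubini's theorem applies because $|Z_L(u)|\le\epsilon\|V_u\|_2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $M:=\max_{a\in\AF}\mu_a$ and $\overline M:=\max_{a\in\AF}|\mu_a|$. Let $L$ be the index of the cluster containing $a^*(\theta)$, and let $J$ be the indicator of the event $\A_K\cap r_L=\emptyset$.

\medskip\noindent\textbf{Step 1: A pointwise inequality.}
Let $c_\ell$ be the first of $b_1,\dots,b_K$ that lies in $r_\ell$, or $a_\ell$ if there is none. The set $T_\ell:=r_\ell-c_\ell$ contains $0$, its points have norm at most $\epsilon$, and its width is $w(r_\ell)$. For every $b\in\RR^n$,
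\[
\regret(\A_K\cup\{b\})\le h_{T_L}(\theta)+J\cdot\big(M-\ip{b}{\theta}\big).
\]
Indeed, if $J=0$, then $c_L\in\A_K$ and the regret is at most $\ip{a^*(\theta)-c_L}{\theta}\le h_{T_L}(\theta)$. If $J=1$, the regret is at most $M-\ip{b}{\theta}$, and $h_{T_L}\ge0$.

The samples are independent of $\theta$, so Lemma~\ref{lem:rotation} applies conditionally on them and gives $\E\,h_{T_L}(\theta)\le W$. It remains to bound $\E[J(M-\ip{b}{\theta})]$ for the three choices of $b$.

\medskip\noindent\textbf{Step 2: Parts (b) and (c).}
We have $\E[J\mid\theta]=(1-q_L)^K$. So for every square-integrable function $G$ of $\theta$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E[JG]=\E\big[(1-q_L)^KG\big]\le\Big(\E_q\big[(1-q(r))^{2K}\big]\cdot\E G^2\Big)^{1/2}.
\end{equation}
In particular $\E[J\overline M]\le S_K$. Part (b) follows with $b=b_1$, since $M-\ip{b_1}{\theta}\le2\overline M$. Part (c) follows with $b=0$, since $M\le\overline M$.

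\medskip\noindent\textbf{Step 3: Part (a).}
Take $b=b_{K+1}$. It is independent of $(\theta,J)$ and has mean $s:=\E\,a^*(\theta)$. Hence
\[
\E\big[J(M-\ip{b}{\theta})\big]=\E[JG],\qquad G:=M-\ip{s}{\theta}.
\]
The Lipschitz function $h_{\AF}$ lies above $\ip{a^*(\theta)}{\cdot}$ and touches it at $\theta$, so $\nabla h_{\AF}(\theta)=a^*(\theta)$ almost surely. Since $M=h_{\AF}(\theta)$, (G3) gives $\E[M\theta]=s$. Therefore
\[
\E G^2=\E M^2-2\ip{s}{\E[M\theta]}+\|s\|_2^2=\E M^2-\|s\|_2^2\le\E\overline M^2,
\]
and \eqref{eq:cs} yields $\E[JG]\le S_K$.
\end{proof}

\end{document}
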